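\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{\textbf{An adaptive method with almost additive oracle complexity for piecewise Lipschitz monotone variational inequalities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variational inequalities on a convex compact set of Euclidean radius $R$. The operator is monotone on all of $\R^n$ and $L$-Lipschitz on each of $k$ unknown pieces that cover $\R^n$; it may jump between the pieces. Let $\kappa=\max\{1,LR^2/\eps\}$ and $\ell=\ln(3+2MR/\eps)$, where $M$ bounds the variation of the operator on the feasible set. We propose a method that uses none of $k$, $L$, $M$ and certifies accuracy $\eps$ after $O\big(k\ell^2+\ell\,(C\ln 2k)^T\kappa^{1+1/T}\big)$ oracle calls, for every integer $T\geqslant1$. If the parameters are known, $O\big(k\ell^2+\ell\,(k\ell)^{o(1)}\kappa\big)$ calls suffice. In high dimension, and for large enough $M$, every deterministic method needs $\Omega(k+\kappa)$ calls to produce such a certificate. The proof rests on a property of monotone operators: over the points of an accurate certificate, the jumps are on average close to one subspace of dimension less than $k$. The upper bounds extend to H\"older pieces, and the first of them to an inexact oracle. Only oracle calls are counted.
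\end{abstract}

Variational inequalities (VIs) give a common form to convex minimization, saddle point problems and equilibrium models in economics and transportation (see, for example, \cite{FP}). In many such models the operator is regular except for switches between finitely many regimes, caused for instance by an exact penalty or by a maximum of several costs. When the operator is given by an oracle, we do not know where it switches or in which directions it jumps.

For a Lipschitz operator, Nemirovski's mirror-prox method \cite{Nem04}, which develops Korpelevich's extragradient method \cite{Korp}, needs $O(LR^2/\eps)$ steps. Stonyakin, Gasnikov, Dvurechensky and Titov \cite{SGDT}, following Nesterov's universal method \cite{Nes15}, made it adapt to unknown Lipschitz and H\"older constants and allowed an inexact oracle. A single jump, however, makes every H\"older constant with a positive exponent infinite, and their estimate falls back to the order $1/\eps^2$. Unknown pieces have recently been studied for convex minimization. Zhang and Sra \cite{ZS} showed that a bundle-level method with known optimal value needs $O(k^2LR^2/\eps)$ steps for a function with $k$ smooth pieces. Their argument waits for two iterates to fall into the same piece, so the number of pieces multiplies the smooth rate. Accelerated and proximal versions are due to Lin and Zhang \cite{LZ1,LZ2}. Cutting-plane methods have also been used when a given block of variables has small dimension \cite{Gladin21,FG} and when the gradients lie in a subspace of small dimension \cite{Gladin26}. In our setting the jumps turn from point to point and may span the whole space. We are not aware of a published complexity bound for monotone VIs that exploits unknown pieces.

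In this paper we show that for a monotone operator the cost of the pieces is, up to subpolynomial factors, \emph{added} to the cost of the smooth problem. We first propose a method (Algorithm~\ref{alg1}) whose error is governed by the distance of the observed increments of the operator from an arbitrary subspace of small dimension (Theorem~\ref{th1}). We then prove that monotonicity forces a good subspace to exist (Theorem~\ref{th2}); this is the main step. The complexity bounds follow (Theorems~\ref{th3} and~\ref{th4}), and at the end we treat an inexact oracle (Theorem~\ref{th5}). The norm is Euclidean throughout. The method calls the oracle only at feasible points, but the analysis uses the assumptions on all of $\R^n$. Like the method of centres of gravity, it requires moments of log-concave measures, and we do not estimate its arithmetic cost.

Let $Q\subset\R^n$ be convex and compact, let $x^0\in Q$, and let $R>0$ be a known number with $Q\subset B(x^0,R)$. Following \cite{NOR}, we call a \emph{certificate} a finite family of points $y^j\in Q$ at which the oracle for $g$ has been called, together with weights $w_j\geqslant0$, $\sum_j w_j=1$. Its \emph{residual} is
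\begin{equation}\label{res}
\Res=\max_{x\in Q}\sum_j w_j\langle g(y^j),y^j-x\rangle .
\end{equation}
Our aim is a certificate with $\Res\leqslant\eps$. It gives the criterion
$\max_{x\in Q}\min_j\langle g(y^j),y^j-x\rangle\leqslant\eps$ used in \cite{SGDT}. If $g$ is monotone, it also makes $\widetilde y=\sum_jw_jy^j$ an approximate solution of the \emph{weak VI}:
$$\max_{x\in Q}\langle g(x),\widetilde y-x\rangle\leqslant\eps .$$

We fix some notation and recall two facts. The letter $C$ denotes absolute constants, which may change from line to line; we make no attempt to optimize them. We assume that $\|g(x)-g(y)\|\leqslant M$ for $x,y\in Q$, and put
$$\ell=\ln\Big(3+\frac{2MR}{\eps}\Big),\qquad \theta=\frac1{64},\qquad \eta=\frac{\theta}{640},\qquad \gamma=\frac{\eta\theta}{2}.$$
For a positive definite matrix $\Sigma$ we write $\|v\|_\Sigma=\langle\Sigma v,v\rangle^{1/2}$. First, a probability density proportional to $\exp(-\|x-x^0\|^2/(2\sigma^2)-\Phi(x))$ with convex $\Phi$ has covariance matrix $\Sigma\preceq\sigma^2I$ \cite{BL}. Second, linear images of log-concave measures are log-concave, and a real log-concave random variable $X$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|X|>u)\leqslant e^{1-u}$ \cite[Section~5]{LV}. Consequently
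\begin{equation}\label{lc}
\E|X-u|\geqslant\tfrac14\quad\forall u\in\R,\qquad \E\, e^{|X|/4}\leqslant2 .
\end{equation}

We propose the following adaptive method (Algorithm~\ref{alg1}). Its inputs are $Q$, $x^0$, $R$ and $\eps$. It combines exponential weights with a Gaussian prior, and their usual analysis by a Gaussian comparator \cite{KN,HEK}, with extragradient steps in the metric of the current covariance matrix. The loss function is built from two cuts at once, in such a way that its nonlinear part involves only the \emph{difference} of two values of $g$.

\begin{algorithm}[ht]
\SetAlgoNoLine
1. Put $N:=\lceil4/\gamma\rceil$.\\
2. Put $\sigma:=R\sqrt{2/(\gamma N)}$, $\pi_0:=\mathcal N(x^0,\sigma^2I)$, $\mathcal I:=\varnothing$. For $t=1,\dots,N$ perform steps 3--6.\\
3. Let $c$ and $\Sigma$ be the mean and the covariance matrix of $\pi_{t-1}$, and let $\mathcal E:=\{x:\|x-c\|_{\Sigma^{-1}}\leqslant\theta\}$. If $Q$ does not meet the interior of $\mathcal E$, choose $a$ with $\|a\|_\Sigma=1$ such that $\phi_t(x):=\langle a,x-c\rangle+\theta$ is nonpositive on $Q$, put $s_t:=1$ and go to step 6. Otherwise choose any $y\in Q\cap\mathcal E$.\\
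4. Compute
$$y'\in\arg\min_{x\in Q\cap\mathcal E}\langle g(y),x\rangle,\qquad G:=\langle g(y),y-y'\rangle,\qquad \Delta:=g(y')-g(y).$$
If $G>4\theta\|\Delta\|_\Sigma+\eps/8$, put $y:=y'$ and repeat this step.\\
5. Add $t$ to $\mathcal I$ and put $(y_t,y_t',\Delta_t):=(y,y',\Delta)$. Choose $a$ such that
\begin{equation}\label{kkt}
\langle a,x-y'\rangle\leqslant\langle g(y),x-y'\rangle\ \ \forall x\in Q,\qquad \langle a,c-y'\rangle=\theta\|a\|_\Sigma .
\end{equation}
With $h(x):=\langle\Delta,x-y'\rangle+G$, put
$$\phi_t(x):=\langle a,x-y'\rangle-G+\tfrac12h(x)+\tfrac14|h(x)|+\tfrac{\eps}{8},\qquad s_t:=\|a\|_\Sigma+\|\Delta\|_\Sigma+\tfrac\eps8 .$$
6. Let $\pi_t$ be the probability measure proportional to $e^{-\eta\phi_t/s_t}\pi_{t-1}$.\\
7. For $t\in\mathcal I$ put $\lambda_t:=s_t^{-1}/\sum_{u\in\mathcal I}s_u^{-1}$. Give the points $y_t$ and $y'_t$ the weights $\lambda_tp_t$ and $\lambda_t(1-p_t)$, where the numbers $p_t\in[\frac14,\frac34]$ are chosen to minimize the residual \eqref{res}.\\
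8. Stopping criterion: $\Res\leqslant\eps$. If it fails, put $N:=2N$ and go to step 2.
\caption{Adaptive method}
\label{alg1}
\end{algorithm}

The vector $a$ in step 3 exists by separation. In step 5 the set $Q$ meets the interior of $\mathcal E$, so the normal cone of $Q\cap\mathcal E$ at $y'$ is the sum of the two normal cones. Hence \eqref{kkt} holds with $a=\zeta\Sigma^{-1}(c-y')$ for some $\zeta\geqslant0$, where $\zeta=0$ unless $y'$ lies on the boundary of $\mathcal E$. All the functions $\phi_t$ are convex. Therefore all $\pi_t$ are log-concave, $\Sigma\preceq\sigma^2I$, and
\begin{equation}\label{close}
\|y_t-y'_t\|\leqslant2\theta\sigma\leqslant\sigma\leqslant R .
\end{equation}
We call one pass through steps 2--7 a \emph{run} of length $N$. The first theorem needs neither monotonicity nor continuity of $g$.

\begin{theorem}\label{th1}
A run of length $N$ makes at most $C\ell N$ oracle calls, and $\mathcal I\ne\varnothing$. For every linear subspace $V\subset\R^n$ with $\dim V\leqslant\gamma N/(4\ell)$, the certificate of step 7 satisfies
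\begin{equation}\label{apost}
\Res+\frac18\sum_{t\in\mathcal I}\lambda_t\,|\langle\Delta_t,y'_t-y_t\rangle|\leqslant\frac\eps4+\frac\sigma4\sum_{t\in\mathcal I}\lambda_t\dist(\Delta_t,V).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that step 4 is repeated, and let $y''$ be the next minimizer. Since $\langle g(y),y'-y''\rangle\leqslant0$, the next value of $G$ is
$$\langle g(y'),y'-y''\rangle\leqslant\langle\Delta,y'-y''\rangle\leqslant2\theta\|\Delta\|_\Sigma\leqslant\min\{G/2,\,MR\}.$$
The repetitions stop once $G\leqslant\eps/8$, so each $t$ costs at most $C\ell$ calls.

Next we show that
\begin{equation}\label{prog}
\E_{\pi_{t-1}}e^{-\eta\phi_t/s_t}\leqslant e^{-\gamma}.
\end{equation}
Let $t\in\mathcal I$. We have $0\leqslant G\leqslant4\theta\|\Delta\|_\Sigma+\eps/8$ and $|\langle\Delta,c-y'\rangle|\leqslant\theta\|\Delta\|_\Sigma$, and $\E_{\pi_{t-1}}|h|\geqslant\frac14\|\Delta\|_\Sigma$ by \eqref{lc}. With \eqref{kkt} this gives
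$$\E_{\pi_{t-1}}\phi_t\geqslant\theta\|a\|_\Sigma-\frac G2-\frac\theta2\|\Delta\|_\Sigma+\frac1{16}\|\Delta\|_\Sigma+\frac\eps8\geqslant\theta s_t .$$
The same bounds give $|\phi_t(c)|\leqslant3s_t$, and so
$$|\phi_t(x)|\leqslant|\langle a,x-c\rangle|+|\langle\Delta,x-c\rangle|+3s_t .$$
By \eqref{lc} and the convexity of the exponential, the variable $Y=\phi_t/s_t$ therefore satisfies $\E Y\geqslant\theta$ and $\E e^{|Y|/4}\leqslant2e^{3/4}\leqslant5$. These two inequalities clearly hold for $t\notin\mathcal I$ as well. Since
$$e^{-\eta Y}\leqslant1-\eta Y+\tfrac12\eta^2Y^2e^{|Y|/8}\leqslant1-\eta Y+64\eta^2e^{|Y|/4},$$
we get $\E e^{-\eta Y}\leqslant1-\eta\theta+320\eta^2=1-\gamma$, which proves \eqref{prog}.

Multiply the inequalities \eqref{prog} over $t$. By the Gibbs variational inequality, every Gaussian measure $\pi$ satisfies
\begin{equation}\label{gibbs}
\gamma N\leqslant-\ln\E_{\pi_0}\exp\Big(-\eta\sum_{t=1}^N\frac{\phi_t}{s_t}\Big)\leqslant\mathrm{KL}(\pi\,\|\,\pi_0)+\eta\sum_{t=1}^N\frac{\E_\pi\phi_t}{s_t}.
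\end{equation}
Fix $x\in Q$, let $P$ be the orthogonal projector onto $V^\perp$, and take
$$\pi=\mathcal N\big(x,\ \sigma^2P+\tau^2(I-P)\big),\qquad \tau=\frac{\sigma}{1+2MR/\eps}.$$
Then $\tau M\leqslant\eps/2$ and
$$\mathrm{KL}(\pi\,\|\,\pi_0)\leqslant\frac{R^2}{2\sigma^2}+\dim V\cdot\ln\frac\sigma\tau\leqslant\frac{\gamma N}{2}.$$
For $t\notin\mathcal I$ we have $\E_\pi\phi_t=\phi_t(x)\leqslant0$. For $t\in\mathcal I$ put
$$\psi_t(x)=\max_{p\in[1/4,\,3/4]}\big\{p\langle g(y_t),x-y_t\rangle+(1-p)\langle g(y'_t),x-y'_t\rangle\big\}.$$
This function equals $\langle g(y_t),x-y'_t\rangle-G+\frac12h(x)+\frac14|h(x)|$, so $\phi_t\leqslant\psi_t+\eps/8$ on $Q$ by \eqref{kkt}. The only nonlinear term of $\phi_t$ is $\frac14|h|$. Hence
$$\E_\pi\phi_t\leqslant\phi_t(x)+\tfrac14\big(\sigma\|P\Delta_t\|+\tau M\big)\leqslant\psi_t(x)+\frac\eps4+\frac\sigma4\|P\Delta_t\| .$$
Substituting these estimates into \eqref{gibbs}, we obtain
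$$\frac{\theta N}{4}\leqslant\sum_{t\in\mathcal I}\frac1{s_t}\Big(\psi_t(x)+\frac\eps4+\frac\sigma4\|P\Delta_t\|\Big)\qquad\forall x\in Q .$$
The choice $V=\{0\}$ shows that $\mathcal I\neq\varnothing$. Since $|\langle\Delta_t,y'_t-y_t\rangle|\leqslant2\theta s_t$, the left side is at least $\frac18\sum_{t\in\mathcal I}|\langle\Delta_t,y'_t-y_t\rangle|/s_t$. It remains to divide by $\sum_{t\in\mathcal I}s_t^{-1}$ and to note that $\Res=\max_{x\in Q}\big(-\sum_t\lambda_t\psi_t(x)\big)$ by the minimax theorem.
\end{proof}

Assume from now on that $g:\R^n\to\R^n$ is monotone, that is, $\langle g(x)-g(y),x-y\rangle\geqslant0$ for all $x,y\in\R^n$. Assume also that $\R^n=X_1\cup\dots\cup X_k$ and that, for some $\nu\in[0,1]$ and $L_\nu>0$,
\begin{equation}\label{hold}
\|g(x)-g(y)\|\leqslant L_\nu\|x-y\|^\nu\qquad\forall x,y\in X_i,\quad i=1,\dots,k .
\end{equation}
The pieces $X_i$ are arbitrary nonempty sets, and the oracle does not report which piece contains the query point. Put
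$$r=\min\Big\{R,\Big(\frac{\eps}{L_\nu}\Big)^{\frac1{1+\nu}}\Big\},\qquad L=\frac{\eps}{r^2},\qquad \kappa=\frac{R^2}{r^2}=\max\Big\{1,\Big(\frac{L_\nu R^{1+\nu}}{\eps}\Big)^{\frac2{1+\nu}}\Big\}.$$
Thus $\kappa$ is the usual complexity for a single piece; for $\nu=1$ it is $\max\{1,L_1R^2/\eps\}$. Treating the cases $\|x-y\|\leqslant r$ and $\|x-y\|>r$ separately, we get from \eqref{hold}
\begin{equation}\label{piece}
\|g(x)-g(y)\|\leqslant L(\|x-y\|+r)\qquad\forall x,y\in X_i,\quad i=1,\dots,k .
\end{equation}

\begin{example}
Let $g_0$ be monotone and Lipschitz on $\R^n$, let $f_1,\dots,f_k$ be convex functions with Lipschitz gradients, and let $i(x)$ be an index at which $\max_if_i(x)$ is attained. Then $g(x)=g_0(x)+\nabla f_{i(x)}(x)$ satisfies our assumptions with $\nu=1$. Its jumps $\nabla f_i(x)-\nabla f_j(x)$ depend on $x$ and need not lie near any fixed subspace of small dimension. The assumptions also cover the operators of convex--concave functions on the whole space that are smooth on each of $k$ pieces. They do not require $g$ to have any decomposition of the kind just described.
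\end{example}

Let $\Gamma\subset\R^n\times\R^n$ be the closure of the graph of $g$. For finitely supported probability measures $\alpha,\alpha'$ on $\Gamma$ put
$$[\alpha,\alpha']=\iint\langle v-v',y-y'\rangle\,d\alpha(y,v)\,d\alpha'(y',v'),\qquad \cov\alpha=\tfrac12[\alpha,\alpha].$$
The integrand is nonnegative by monotonicity, so these quantities are nonnegative and can be compared by comparing the measures. If $(y_\alpha,v_\alpha)$ is the barycentre of $\alpha$, then $\cov\alpha=\int\langle v,y-y_\alpha\rangle\,d\alpha$ and
\begin{equation}\label{ident}
[\alpha,\alpha']=\cov\alpha+\cov\alpha'+\langle v_\alpha-v_{\alpha'},\,y_\alpha-y_{\alpha'}\rangle .
\end{equation}
In particular, if $\alpha$ gives the weights $w_j$ to the points $(y^j,g(y^j))$ of a certificate, then $y_\alpha\in Q$ and $\cov\alpha\leqslant\Res$.

The idea of the next theorem is as follows. The barycentre of a measure with small $\cov$ lies close to the graph. This is the transportation formula combined with the Br{\o}ndsted--Rockafellar property of enlargements of monotone operators \cite{BSS}. So the jumps seen at $m$ different places reappear together near the average of these places, each divided by a number of order $m$. But near one place $g$ has essentially only $k$ values. The convex hull of $k$ points can contain all these signed averages only if it has jumps of nearly the original size. We may therefore average again and again, with small losses, until all the places have merged.

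\begin{theorem}\label{th2}
Let $g$ be monotone on $\R^n$ and satisfy \eqref{piece}, where $0<r\leqslant R$. Let finitely many pairs $y_t,y'_t\in B(x^0,R)$ with $\|y_t-y'_t\|\leqslant r$ be given, with weights $\lambda_t\geqslant0$, $\sum_t\lambda_t=1$. Let $\mu$ give the mass $\lambda_t/2$ to each of $(y_t,g(y_t))$ and $(y'_t,g(y'_t))$, and put
$$\Delta_t=g(y'_t)-g(y_t),\qquad D=\cov\mu+\sum_t\lambda_t\langle\Delta_t,y'_t-y_t\rangle .$$
Then there is a subspace $V$ with $\dim V\leqslant k-1$ such that, for every integer $T\geqslant1$,
\begin{equation}\label{struct}
\sum_t\lambda_t\dist(\Delta_t,V)\leqslant(C\ln2k)^{T/2}\Big(\frac Rr\Big)^{1/T}\big(\sqrt{LD}+Lr\big).
\end{equation}
\end{theorem}

\begin{proof}
Dividing $g$ by $L$ and moving the origin, we may assume that $L=1$ and $\sum_t\lambda_t(y_t+y'_t)=0$.

The set $\Gamma$ is the union of the closures of the graphs of $g|_{X_i}$. Assign to each of its points a \emph{type} $i$ such that the point lies in the $i$th closure. For $z\in\R^n$ choose $x_i(z)\in X_i$ with $\|x_i(z)-z\|\leqslant\dist(z,X_i)+r$, and put $q_i(z)=g(x_i(z))$. If $(y,v)\in\Gamma$ has type $i$, then $\dist(z,X_i)\leqslant\|y-z\|$, and \eqref{piece} gives
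\begin{equation}\label{rep}
\|v-q_i(z)\|\leqslant2\|y-z\|+2r .
\end{equation}
Let $V$ be the span of the vectors $q_i(0)-q_1(0)$, and let $P$ be the orthogonal projector onto $V^\perp$.

By \eqref{piece}, $g$ is bounded on bounded sets. So the sets $A(y)=\operatorname{conv}\{v:(y,v)\in\Gamma\}$ are nonempty and compact, and $A$ is a monotone operator. It is maximal. Indeed, if $(y,v)$ is monotonically related to its graph, then $\langle v,d\rangle\leqslant\langle g(y+ud),d\rangle$ for all $d\in\R^n$ and $u>0$. Letting $u\to0$ gives $\langle v,d\rangle\leqslant\max_{v'\in A(y)}\langle v',d\rangle$, so $v\in A(y)$. By Minty's theorem \cite{Minty}, $I+A$ maps onto $\R^n$. Hence, for any $(\widehat y,\widehat v)$, there are a vector $d$ and a finitely supported probability measure $\alpha$ on $\Gamma$ such that
\begin{equation}\label{minty}
\text{all atoms of $\alpha$ have first component $\widehat y+d$},\qquad v_\alpha=\widehat v-d .
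\end{equation}
Note that $\cov\alpha=0$ for such a measure.

By a \emph{configuration} we mean a random element $(z,y^+,v^+,y^-,v^-)$ with finitely many values, such that $\E z=0$ and $(y^\pm,v^\pm)\in\Gamma$. Let $\mu$ be the average of the laws of $(y^+,v^+)$ and $(y^-,v^-)$, and put
$$D=\cov\mu+\E\langle v^+-v^-,y^+-y^-\rangle,\qquad e=\E\max_\pm\|y^\pm-z\|,$$
$$U=e+\sqrt D+r,\qquad W=\E\|P(v^+-v^-)\| .$$
Let $\beta=\sqrt{2\ln8k}$, so that $\beta\geqslant2$. We claim that for every configuration and every integer $m\geqslant1$ there is a new configuration, whose characteristics we mark by a prime, such that
\begin{equation}\label{step}
\E\|z'\|^2=\frac{\E\|z\|^2}{4m},\qquad U'\leqslant7U,\qquad W\leqslant32\beta\,W'+336\beta\sqrt m\,U .
\end{equation}

\emph{Construction.} Let $\omega$ consist of $m$ independent copies $(z_j,y_j^\pm,v_j^\pm)$ of the configuration, and put $z'=\frac1{2m}\sum_jz_j$. Then $\E z'=0$, and the first relation in \eqref{step} holds. Let $\delta_j^\pm$ be the unit mass at $(y_j^\pm,v_j^\pm)$. For $\xi\in\{-1,0,1\}^m$ consider the probability measure
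$$\mu_\xi=\frac12\mu+\frac1{8m}\sum_{j=1}^m\big((2+\xi_j)\delta_j^++(2-\xi_j)\delta_j^-\big),$$
and denote its barycentre by $(\widehat y_\xi,\widehat v_\xi)$. These objects depend on $\omega$. The measure $\mu_0$, which corresponds to $\xi=0$, satisfies $\E\mu_0=\mu$, and
\begin{equation}\label{dom}
\tfrac12\mu\leqslant\mu_\xi,\qquad \tfrac12\mu_0\leqslant\mu_\xi\leqslant\tfrac32\mu_0,\qquad \widehat v_\xi-\widehat v_0=\frac1{8m}\sum_j\xi_j(v_j^+-v_j^-).
\end{equation}
Put $D_\omega=\cov\mu_0$. Expanding $[\mu_0,\mu_0]$ and using the independence of different copies, we find
\begin{equation}\label{Dom}
\E D_\omega\leqslant\cov\mu+\frac1{16m}\E\langle v^+-v^-,y^+-y^-\rangle\leqslant D .
\end{equation}
Let $\alpha_\xi$ and $d_\xi$ be given by \eqref{minty} for the point $(\widehat y_\xi,\widehat v_\xi)$. By \eqref{ident} and \eqref{dom},
$$0\leqslant[\alpha_\xi,\mu_\xi]=\cov\mu_\xi-\|d_\xi\|^2,\qquad\cov\mu_\xi\leqslant\tfrac94D_\omega .$$
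Using \eqref{dom} once more, we conclude that
\begin{equation}\label{three}
\|d_\xi\|^2\leqslant\tfrac94D_\omega,\qquad[\alpha_\xi,\mu_0]\leqslant\tfrac92D_\omega,\qquad[\alpha_\xi,\mu]\leqslant\tfrac92D_\omega .
\end{equation}
Now let $Z\sim\mathcal N(0,P)$ be independent of $\omega$, and choose the signs
$$\xi_j=\operatorname{sign}\langle Z,v_j^+-v_j^-\rangle,\qquad\operatorname{sign}0=0 .$$
Write $\E_Z$ for the expectation with $\omega$ fixed, and put $\alpha_\omega=\E_Z\alpha_\xi$. The new configuration consists of $z'$ and of two points of $\Gamma$ that are drawn, given $\omega$, independently from $\alpha_\omega$.

\emph{Estimate of $U'$.} Since $\E_Z\xi=0$, we have $\E_Z\mu_\xi=\mu_0$. So the barycentres of $\alpha_\omega$ and $\mu_0$ differ by $(\E_Zd_\xi,-\E_Zd_\xi)$. From \eqref{ident} and \eqref{three},
$$\cov\alpha_\omega\leqslant[\alpha_\omega,\mu_0]+\|\E_Zd_\xi\|^2\leqslant7D_\omega .$$
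In the same way, the barycentres of $\mu'=\E\alpha_\omega$ and $\mu$ differ by $(\E d_\xi,-\E d_\xi)$, and by \eqref{Dom}
$$\cov\mu'\leqslant[\mu',\mu]+\|\E d_\xi\|^2\leqslant7D .$$
Hence $D'=\cov\mu'+2\,\E\cov\alpha_\omega\leqslant21D$. Next, $\|y_\mu\|\leqslant e$ because $\E z=0$. Therefore every atom $(y,v)$ of every $\alpha_\xi$ satisfies
\begin{equation}\label{bom}
\|y-z'\|\leqslant b_\omega:=\frac32\sqrt{D_\omega}+\frac e2+\frac1{2m}\sum_j\max_\pm\|y_j^\pm-z_j\| .
\end{equation}
Thus $e'\leqslant\E b_\omega\leqslant\frac32\sqrt D+e$, and $U'\leqslant e+(\frac32+\sqrt{21})\sqrt D+r\leqslant7U$.

\emph{Estimate of $W$.} Fix $\omega$ and write $q_i=q_i(z')$. Let $q(y,v)=q_i$ when $(y,v)$ has type $i$, and put
$$\bar q_\xi=\int q\,d\alpha_\xi,\qquad\bar q=\int q\,d\alpha_\omega .$$
By \eqref{rep} and \eqref{bom}, $\|v-q(y,v)\|\leqslant2b_\omega+2r$ on the support of each $\alpha_\xi$. Since $\|d_\xi\|\leqslant b_\omega$, it follows that
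\begin{equation}\label{fuzz}
\|\widehat v_\xi-\bar q_\xi\|\leqslant3b_\omega+2r\qquad\forall\xi\in\{-1,0,1\}^m .
\end{equation}
By \eqref{dom} and the choice of the signs,
\begin{equation}\label{split}
\frac1{8m}\sum_j|\langle Z,v_j^+-v_j^-\rangle|=\langle Z,\widehat v_\xi-\bar q_\xi\rangle+\langle Z,\bar q_\xi-\bar q\rangle+\langle Z,\bar q-\widehat v_0\rangle .
\end{equation}
Consider the event
$$F=\big\{\,|\langle Z,q_i-\bar q\rangle|\leqslant\beta\|P(q_i-\bar q)\|\ \text{ for }i=1,\dots,k\,\big\}.$$
It is invariant under $Z\mapsto-Z$, and its complement has probability at most $2ke^{-\beta^2/2}=\frac14$. We multiply \eqref{split} by the indicator $1_F$ and apply $\E_Z$.

On the left side, the Cauchy--Schwarz inequality gives, for any fixed vector $v$,
$$\E_Z1_F|\langle Z,v\rangle|\geqslant\big(\sqrt{2/\pi}-\tfrac12\big)\|Pv\|\geqslant\tfrac14\|Pv\| .$$
On the right side, the last term vanishes by symmetry. The first term is bounded by the expected maximum of the absolute values of $3^m$ centred Gaussian variables. By \eqref{fuzz} it is at most
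$$\sqrt{2\ln(2\cdot3^m)}\,(3b_\omega+2r)\leqslant2\sqrt m\,(3b_\omega+2r).$$
By the definition of $F$ and Jensen's inequality, the second term is at most
$$\beta\,\E_Z\!\int\|P(q-\bar q)\|\,d\alpha_\xi=\beta\!\int\|P(q-\bar q)\|\,d\alpha_\omega\leqslant\beta\Big(\iint\|P(v-v')\|\,d\alpha_\omega\,d\alpha_\omega+4b_\omega+4r\Big).$$
Averaging over $\omega$, we arrive at
$$\tfrac1{32}W\leqslant\beta W'+(6\sqrt m+4\beta)(\E b_\omega+r)\leqslant\beta W'+7\beta\sqrt m\cdot\tfrac32U .$$
This completes the proof of \eqref{step}.

\emph{Iteration.} Start from the configuration that, with probability $\lambda_t$, consists of $z=(y_t+y'_t)/2$ and the points $(y'_t,g(y'_t))$, $(y_t,g(y_t))$. Its $\mu$ and $D$ are those of the theorem, its $W_0$ is the left side of \eqref{struct}, and
$$\E\|z\|^2\leqslant R^2,\qquad U_0\leqslant\tfrac32(\sqrt D+r).$$
Apply \eqref{step} $T$ times with $m=\lceil(R/r)^{2/T}\rceil$. The last configuration has $\E\|z\|\leqslant r$ and $U_T\leqslant7^TU_0$. Since $Pq_i(0)$ does not depend on $i$, inequality \eqref{rep} at the origin gives
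$$W_T\leqslant4\,\E\max_\pm\|y^\pm\|+4r\leqslant8U_T .$$
Consequently
$$W_0\leqslant336\beta\sqrt m\,U_0\sum_{u=0}^{T-1}(224\beta)^u+8(224\beta)^TU_0\leqslant(2\sqrt m+8)(224\beta)^TU_0 .$$
As $\beta^2\leqslant6\ln2k$ and $m\leqslant2(R/r)^{2/T}$, this is \eqref{struct}.
\end{proof}

We now combine the two theorems. Fix $T\geqslant1$ and let $K=(C\ln2k)^T\kappa^{1/T}\geqslant1$ be the square of the factor in \eqref{struct}. Consider a run of length
\begin{equation}\label{Nbig}
N\geqslant\gamma^{-1}\max\{4k\ell,\ 512K\kappa\}.
\end{equation}
Then $\sigma\leqslant r/(16\sqrt K)$, so by \eqref{close} Theorem~\ref{th2} applies to the pairs $y_t,y'_t$ and the weights $\lambda_t$ of this run. Denote by $H$ the left side of \eqref{apost}. Since $p_t\in[\frac14,\frac34]$, the measure $\mu$ of Theorem~\ref{th2} is at most twice the measure of the certificate. Hence $\cov\mu\leqslant4\Res$ and $D\leqslant8H$. For the subspace $V$ of Theorem~\ref{th2} we obtain, using $Lr^2=\eps$,
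\begin{equation}\label{self}
\frac\sigma4\sum_{t\in\mathcal I}\lambda_t\dist(\Delta_t,V)\leqslant\frac{r}{64}\big(\sqrt{8LH}+Lr\big)=\frac{\sqrt{8\eps H}+\eps}{64}\leqslant\frac{H+3\eps}{64}.
\end{equation}
By \eqref{Nbig} this subspace is admissible in Theorem~\ref{th1}. So $H\leqslant\eps/4+(H+3\eps)/64$, whence $\Res\leqslant H\leqslant\eps$. The method therefore stops no later than after the first run that satisfies \eqref{Nbig}, and the lengths of the runs form a geometric progression. We have proved the following.

\begin{theorem}\label{th3}
Let $g$ be monotone on $\R^n$ and satisfy \eqref{hold} on $k$ pieces that cover $\R^n$. Then Algorithm~\ref{alg1} returns a certificate with $\Res\leqslant\eps$ after at most
\begin{equation}\label{main}
C\ell\Big(k\ell+\min_{T\geqslant1}\,(C\ln2k)^T\kappa^{1+1/T}\Big)
\end{equation}
oracle calls, where $T$ ranges over the integers.
\end{theorem}

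\begin{remark}
The algorithm uses none of $k$, $\nu$, $L_\nu$, $M$, $T$, so \eqref{main} holds for the best covering and the best exponent $\nu$. The bound does not depend on $n$. The size of the jumps enters only through $\ell$, and the number of pieces enters the term with $\kappa$ only through $\ln2k$.
\end{remark}

\begin{remark}\label{remlow}
For $\nu=1$ both $k$ and $\kappa$ are necessary, by the classical resisting oracle \cite{NY,Nem92}. Let $Q=B(0,R)$, let a deterministic method make $N$ calls, and let $n\geqslant2N$. After the $t$th query is made, choose a unit vector $u_t$ orthogonal to the first $t$ query points and to $u_1,\dots,u_{t-1}$. Write $x_{(i)}=\langle u_i,x\rangle$ and $x_{(0)}=R/\sqrt N$, and consider the monotone operators
$$g_1(x)=\frac{L_1}2\sum_{i=1}^N\big(x_{(i)}-x_{(i-1)}\big)u_i,\qquad g_2(x)=-\frac M2\,u_{i(x)},$$
where $i(x)$ is the first index in $\{1,\dots,N\}$ that minimizes $x_{(i)}$. The first is $L_1$-Lipschitz, and the second is constant on each of $N$ pieces. For both, the answer to the $t$th query depends only on $u_1,\dots,u_t$, so the construction is consistent. Put $x_*=RN^{-1/2}\sum_iu_i\in Q$. Every query point $y$ has $y_{(N)}=0$, and therefore
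$$\langle g_1(y),y-x_*\rangle\geqslant\frac{L_1R^2}{4N},\qquad\langle g_2(y),y-x_*\rangle\geqslant\frac{MR}{2\sqrt N}.$$
Thus, if $M\geqslant2L_1R$ and $\eps<MR/(2\sqrt k)$, then in high dimension a certificate with $\Res\leqslant\eps$ requires at least $\max\{k,\,L_1R^2/(4\eps)\}$ calls in the worst case.
\end{remark}

When $\kappa$ is much larger than $k$, the factor $\kappa^{1/T}$ in \eqref{main} can be reduced by working in small balls. For this we need to know $k$, $\nu$, $L_\nu$ and $M$. Put $\rho=r\sqrt{k\ell}$. If $\rho\geqslant R$, that is, if $\kappa\leqslant k\ell$, we simply use Algorithm~\ref{alg1}. Otherwise we use the following modification (Algorithm~\ref{alg2}), whose outer step is the projection step of level methods \cite{LNN}.

\begin{algorithm}[ht]
\SetAlgoNoLine
1. Put $j:=0$.\\
2. Apply Algorithm~\ref{alg1} to the set $Q\cap B(x^j,\rho)$, with centre $x^j$, radius $\rho$ and accuracy $\eps/2$.\\
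3. Let $Q_{j+1}$ be the set of all $x\in Q$ such that $\langle g(y),y-x\rangle\geqslant\eps$ for every point $y$ queried so far.\\
4. Stopping criterion: $Q_{j+1}=\varnothing$. In this case return the queried points with the weights that minimize \eqref{res}.\\
5. Otherwise let $x^{j+1}$ be the projection of $x^j$ onto $Q_{j+1}$, put $j:=j+1$ and go to step 2.
\caption{Localized method}
\label{alg2}
\end{algorithm}

\begin{theorem}\label{th4}
Under the assumptions of Theorem~\ref{th3}, and with $k$, $\nu$, $L_\nu$, $M$ known, the method just described returns a certificate with $\Res\leqslant\eps$ after at most
\begin{equation}\label{loc}
C\ell\Big(k\ell+\kappa\,\min_{T\geqslant1}\,(C\ln2k)^T\min\{\kappa,k\ell\}^{1/T}\Big)
\end{equation}
oracle calls.
\end{theorem}

\begin{proof}
For $\kappa\leqslant k\ell$ this is Theorem~\ref{th3}, so let $\kappa>k\ell$. If $Q_{j+1}=\varnothing$, then $\max_{x\in Q}\min_y\langle g(y),y-x\rangle<\eps$, where $y$ ranges over the queried points. The minimax theorem then provides the required weights.

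The sets $Q_j$ are convex, closed and decreasing. The certificate found in step 2 shows that $Q_{j+1}$ does not meet $B(x^j,\rho)$. Hence, by the property of projections,
$$\|x-x^{j+1}\|^2\leqslant\|x-x^j\|^2-\rho^2\qquad\forall x\in Q_{j+1}.$$
It follows that step 2 is performed at most $1+R^2/\rho^2\leqslant2\kappa/(k\ell)$ times. For each subproblem the parameter $\kappa$ is at most $4\rho^2/r^2=4k\ell$, and the logarithmic parameter is at most $2\ell$. By Theorem~\ref{th3}, each subproblem costs at most $C\ell\,(C\ln2k)^T(k\ell)^{1+1/T}$ calls. Multiplying the two bounds gives \eqref{loc}.
\end{proof}

\begin{remark}
Let $\Lambda=\min\{\kappa,k\ell\}$ and $b=\ln(C\ln2k)\geqslant1$. Taking $T=\max\{1,\lceil\sqrt{(\ln\Lambda)/b}\,\rceil\}$ shows that the minimum in \eqref{loc} is at most
$$\exp\big(b+2\sqrt{b\ln\Lambda}\,\big)=(k\ell)^{o(1)}\qquad\text{as }k\ell\to\infty .$$
So, for Lipschitz pieces and in the range of Remark~\ref{remlow}, the deterministic complexity of finding a certificate is $k+\kappa$ up to the factor $C\ell^2(k\ell)^{o(1)}$. We do not know whether the subpolynomial factor can be removed, or whether it is enough to impose the assumptions on $Q$ alone.
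\end{remark}

Finally, suppose that the oracle has an uncontrolled error, as in \cite{SGDT}. It returns a vector $\widetilde g(x)$ with
\begin{equation}\label{noise}
\|\widetilde g(x)-g(x)\|\leqslant\delta_u\qquad\forall x\in Q,
\end{equation}
where $\delta_u$ is known. The map $\widetilde g$ need not be monotone or piecewise continuous. We run Algorithm~\ref{alg1} with $\widetilde g$ in place of $g$. We stop when the residual $\widetilde{\Res}$ computed from $\widetilde g$ is at most $\eps+6R\delta_u$.

\begin{theorem}\label{th5}
Let $g$ satisfy the assumptions of Theorem~\ref{th3}, and let \eqref{noise} hold. Then this method stops within the bound \eqref{main}, with $M+2\delta_u$ in place of $M$ in the definition of $\ell$. The residual of its certificate for the exact operator $g$ is at most $\eps+8R\delta_u$.
\end{theorem}

\begin{proof}
For any certificate $|\Res-\widetilde{\Res}|\leqslant2R\delta_u$, which gives the second assertion. Consider a run that satisfies \eqref{Nbig} with the new value of $\ell$. Let $\Delta_t$ and $H$ be computed from $g$, with the points and weights of this run. The observed increments differ from $\Delta_t$ by at most $2\delta_u$. Hence Theorem~\ref{th1}, applied to $\widetilde g$, and \eqref{close} give
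$$H\leqslant\frac\eps4+\frac\sigma4\sum_{t\in\mathcal I}\lambda_t\dist(\Delta_t,V)+3R\delta_u$$
for the subspace $V$ of Theorem~\ref{th2}. Inequality \eqref{self} concerns only $g$ and remains valid. Therefore $H\leqslant\eps+4R\delta_u$ and $\widetilde{\Res}\leqslant\eps+6R\delta_u$, so the method stops after this run at the latest.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{FP} F.~Facchinei, J.-S.~Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15 (2004), 229--251.
\bibitem{Korp} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matem. Metody} 12 (1976), 747--756.
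\bibitem{SGDT} F.~S.~Stonyakin, A.~V.~Gasnikov, P.~E.~Dvurechensky, A.~A.~Titov. An adaptive proximal method for variational inequalities (in Russian). arXiv preprint, April 2018.
\bibitem{Nes15} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.} 152 (2015), 381--404.
\bibitem{ZS} Z.~Zhang, S.~Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.
\bibitem{LZ1} Z.~Lin, Z.~Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680.
\bibitem{LZ2} Z.~Lin, Z.~Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.
\bibitem{Gladin21} E.~Gladin, A.~Sadiev, A.~Gasnikov, P.~Dvurechensky, A.~Beznosikov, M.~Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.
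\bibitem{FG} I.~Fomin, A.~V.~Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.
\bibitem{Gladin26} E.~Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.
\bibitem{NOR} A.~Nemirovski, S.~Onn, U.~G.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35 (2010), 52--78.
\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{LV} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.
\bibitem{KN} S.~M.~Kakade, A.~Y.~Ng. Online bounds for Bayesian algorithms. \emph{Advances in Neural Information Processing Systems} 17, 2004.
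\bibitem{HEK} D.~van der Hoeven, T.~van Erven, W.~Kot{\l}owski. The many faces of exponential weights in online learning. \emph{Proc. COLT}, 2018.
\bibitem{BSS} R.~S.~Burachik, C.~A.~Sagastiz\'abal, B.~F.~Svaiter. $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In: \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.
\bibitem{Minty} G.~J.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962), 341--346.
\bibitem{NY} A.~S.~Nemirovski, D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nem92} A.~S.~Nemirovski. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992), 153--175.
\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, Yu.~Nesterov. New variants of bundle methods. \emph{Math. Program.} 69 (1995), 111--147.
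\end{thebibliography}

\end{document}
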